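\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\rb{{\mathbb R}}
\def\w{\mathbf{w}}
\def\hw{\hat{w}}
\def\tw{\tilde{\mathbf{w}}}
\def\J{\mathbf{J}}
\def\tmu{\tilde{\mu}}
\def\tl{\tilde{\lambda}}
\def\ttau{\tilde{\tau}}
\def\eps{\varepsilon}
\def\he{\hat{\varepsilon}}
\def\sign{{\rm sign}}
\def\le{\leqslant}
\def\ge{\geqslant}
\newcommand{\minf}[1]{{\rm m}(#1)}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\hyp}[1]{({\bf A#1})}

\title{Sample Complexity of the Bolasso\\ for Deterministic High-Dimensional Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bolasso, which selects variables in linear regression by intersecting the supports of Lasso estimates computed on bootstrap samples. Bach proved that it is model-consistent when the number $n$ of observations exceeds a multiple of $p^6$, where $p$ is the number of variables, and left open whether the bootstrap of residuals remains consistent when $p>n$. We show that it does, for every bounded deterministic design with a restricted eigenvalue condition, once $n$ exceeds a multiple of $s\log p$, where $s$ is the number of relevant variables. We show that the bootstrap of pairs is consistent for the same designs once $n$ exceeds a multiple of $s^2\log p$. This quadratic dependence is necessary: for $p\ge n^3$, there are designs just below the threshold on which bootstrapping pairs fails for all regularization parameters and all numbers of replications, with arbitrarily large coefficients. We also determine the worst-case number of replications, which is $p^{\Theta(s)}$, and give a condition under which a polynomial number suffices.
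\end{abstract}

\section{Introduction}

The Lasso~\cite{lasso} recovers the support of a sparse loading vector only under a restrictive condition on the correlations between relevant and irrelevant variables, known as the irrepresentable condition~\cite{zhaoyu,zou}. This condition can be weakened by thresholding~\cite{my}, data-dependent weights~\cite{zou}, refitting~\cite{jm13} or random weights~\cite{stability}. The \emph{Bolasso} of Bach~\cite{bach08,bach09} leaves the Lasso unchanged. It runs it on $m$ bootstrap samples, obtained by resampling either pairs or residuals, and keeps the variables that are selected every time.

The Bolasso is consistent for random designs in fixed dimension~\cite{bach08}. For deterministic designs, both bootstraps are consistent when $n$ is large compared to $p^6$~\cite[Propositions 3.3 and 3.4]{bach09}. For $p>n$, the same paper analyzes a two-step procedure, in which a first Lasso reduces the problem to a set of variables whose size must be small compared to $n^{1/6}$~\cite[Proposition 4.2]{bach09}. Its simulations suggest that the first step is unnecessary for residuals, whereas bootstrapping pairs loses relevant variables. The consistency of the one-step procedure is stated there as an open problem. The later works on resampling that we know of address other questions, such as the approximation of sampling distributions~\cite{cl,liuyu} and the reproducibility of selections~\cite{sm}, or rely on Bach's bound~\cite{uoi}.

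In this paper, we analyze the one-step Bolasso for \emph{all} bounded deterministic designs that satisfy a restricted eigenvalue condition, with subgaussian noise. Let $s$ bound the number of relevant variables, and suppose for this summary that $p\ge n$. In Section~\ref{sec:support}, we prove consistency for pairs when $n\gtrsim s^2\log p$, and for residuals when $n\gtrsim s\log p$, under an explicit lower bound on the non-zero coefficients. In both cases $p^{O(\rho^2)}$ replications suffice, where $\rho=O(s^{1/2})$ is a characteristic of the design defined in Section~\ref{sec:assumptions}.

In Section~\ref{sec:lower}, we show that the gap between the two bootstraps is real. When $s\log p\ll n\ll s^2\log p$ and $p\ge n^3$, there are problems on which bootstrapping residuals succeeds, while bootstrapping pairs fails along the whole regularization path and for every $m$. The same construction shows that $p^{\Omega(s)}$ replications may be needed. These results describe the Bolasso itself. We do not claim that it is preferable to thresholding, which needs a single Lasso fit.

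The power $p^6$ in~\cite{bach09} comes from Berry-Esseen inequalities. Their additive errors are far larger than the probabilities that matter here, which can be as small as $p^{-cs}$. We therefore make no Gaussian approximation. We tilt the bootstrap distribution in two opposite directions, so that a given irrelevant coefficient becomes positive under one tilt and negative under the other. We then pass from one to the other by changing one draw at a time, and show that the coefficient must be exactly zero on the way.

\paragraph{Notations}
For a matrix, $\|\cdot\|_\infty$ is the largest magnitude of an entry. For $Q$ positive semi-definite, $\|v\|_Q=(v^\top Qv)^{1/2}$. The canonical basis of $\rb^p$ is $e_1,\dots,e_p$, and $\minf{w}$ is the smallest magnitude of a non-zero entry of $w$. Averages over the observations are written $\av{f_k}=\frac1n\sum_{k=1}^nf_k$.

\paragraph{Lasso and bootstrap replications}
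The data are $y\in\rb^n$ and $X\in\rb^{n\times p}$, with $n\ge2$. The rows of $X$ are $x_i$, its columns are $X_j$, and $Q=X^\top X/n$. We write $\hw$ for a solution of
\begin{equation}\label{eq:lasso}
\min_{w\in\rb^p}\ \frac1{2n}\|y-Xw\|_2^2+\mu\|w\|_1 .
\end{equation}
A replication uses independent uniform indices $I_1,\dots,I_n$ in $\{1,\dots,n\}$. For \emph{pairs}, its $i$-th observation is $(x_{I_i},y_{I_i})$. For \emph{residuals}, it is $(x_i,x_i^\top\hw+\he_{I_i})$, where $\he$ is the vector $y-X\hw$ after centering. Solving \eq{lasso} on this sample, with the same $\mu$, gives $\hw^\ast$, with support $\hat J^\ast$. The Bolasso estimate $\hat J^\cap$ is the intersection of the supports of $m$ independent replications. We write $\P^\ast$ and $\E^\ast$ for probability and expectation given the data. When a Lasso problem has several solutions, our results hold whichever is chosen.

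\section{High-Dimensional Assumptions}
\label{sec:assumptions}

The first three assumptions are those of~\cite{bach09}. The fourth replaces the invertibility of $Q$.
\begin{itemize}
\item[\hyp1] \emph{Linear model}: $y=X\w+\eps$, where $X$ is deterministic and the $\eps_i$ are i.i.d.\ and centered. The support $\J$ of $\w$ has at most $s$ elements, with $s\ge1$.
\item[\hyp2] \emph{Subgaussian noise}: $\E\eps_1^2=\sigma^2>0$, and $\E e^{t\eps_1}\le e^{\tau^2t^2/2}$ for all $t\in\rb$.
\item[\hyp3] \emph{Bounded design}: $\|X\|_\infty\le M$.
\item[\hyp4] \emph{Restricted eigenvalue}: for some $\tl>0$, we have $v^\top Qv\ge\tl M^2\|v\|_2^2$ whenever $\|v\|_1\le12s^{1/2}\|v\|_2$.
\end{itemize}
We use the normalized quantities $\tw=\w M/\sigma$, $\tmu=\mu/(M\sigma)$ and $\ttau=\tau/\sigma$.

Assumption \hyp4 is the form given in~\cite{blt} to the condition of~\cite{brt}. It is implied by the full rank assumption of~\cite{bach09}, and it does not imply the irrepresentable condition. It is not comparable with the assumptions of the two-step procedure of~\cite{bach09}, which depend on the signs of $\w$. Under \hyp4, $\ell^1$-minimization recovers all $2s$-sparse vectors from noiseless data, which forces $n\gtrsim s\log(p/4s)$~\cite{fpru}.

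\paragraph{Sup-norm sensitivity}
The number of replications depends on how far the penalty can move a single coefficient. We let $\rho$ be the smallest number such that, for every $j$, there is $b^j\in\rb^p$ with
\begin{equation}\label{eq:rho}
\|b^j\|_1\le\rho,\qquad \|M^{-2}Qb^j-e_j\|_\infty\le\rho/s,\qquad M^{-2}\|b^j\|_Q^2\le1/\tl .
\end{equation}
Such approximate inverses are used for debiasing the Lasso~\cite{zz,jm14}, and $\rho$ is related to the cone invertibility factors of~\cite{yezhang}. No further assumption is involved, since by Lemma~\ref{lemma:rho} we always have
\[
1/2\le\rho\le s^{1/2}/\tl .
\]
If $Q\succcurlyeq\tl M^2{\rm I}$, then $\rho\le M^2\max_j\|Q^{-1}e_j\|_1$. Likewise, $\rho$ is bounded when $Q/M^2$ is entrywise within a small multiple of $1/s$ of a matrix $\Sigma\succcurlyeq2\tl\,{\rm I}$ whose inverse has columns of bounded $\ell^1$-norm (take $b^j=\Sigma^{-1}e_j$).

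\section{Support Estimation by Intersection}
\label{sec:support}

As in~\cite{bach09}, we start from the union bound
\begin{equation}\label{eq:union}
\P^\ast(\hat J^\cap\neq\J)\le m\,\P^\ast(\J\not\subset\hat J^\ast)+\sum_{j\notin\J}\exp\big(-m\,\P^\ast(j\notin\hat J^\ast)\big).
\end{equation}
For both bootstraps, we show that a given irrelevant variable is dropped with probability at least $\exp(-O(\rho^2n\tmu^2))$. This dictates the number of replications. The relevant coefficients must then be large enough to survive all of them. With a constant $A$, the two requirements are
\begin{align}
\log m&\ge A\rho^2n\tmu^2,\label{eq:m}\\
\minf{\tw}&\ge A\left[\Big(\frac{\log m}{n}\Big)^{1/2}+\rho\Big(s\tmu+\frac1{s\tmu}\Big)\frac{\log m}{n}\right].\label{eq:signal}
\end{align}
When $\log m$ is of order $\rho^2n\tmu^2$, the right-hand side of \eq{signal} is of order
\begin{equation}\label{eq:order}
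\rho\tmu\,(1+s\rho^2\tmu^2).
\end{equation}

\subsection{Random pair bootstrap}

Resampling pairs changes the design, and \hyp4 must remain true in every replication. This puts an upper limit on $m$ (see proof in Appendix~\ref{app:pairs}):

\begin{proposition}\label{prop:pairs}
Assume \hyp{1-4}. There exists $A>0$, depending only on $\tl$ and $\ttau$, such that if
\[
A\,\frac{\log(np)}n\le\tmu^2\le\frac1{As^2},\qquad\log m\le\frac{n\tmu}A,
\]
and if \eq{m} and \eq{signal} hold, then for bootstrapping \emph{pairs},
\[
\P(\hat J^\cap\neq\J)\le A/n .
\]
\end{proposition}

Take the smallest allowed $\tmu$ and $m$. Since $\rho^2\le s/\tl^2$, the upper limits on $\tmu$ and $m$ are respected once $n\gtrsim s^2\log(np)$. The condition on the coefficients is then $\minf{\tw}\gtrsim\rho\,(\log(np)/n)^{1/2}$.

\subsection{Bootstrapping residuals}

Resampling residuals leaves the design intact, and a linear dependence on $s$ is enough (see proof in Appendix~\ref{app:res}):

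\begin{proposition}\label{prop:res}
Assume \hyp{1-4}. There exists $A>0$, depending only on $\tl$ and $\ttau$, such that if
\[
A\,\frac{\log(np)}n\le\tmu^2\le\frac1{As},
\]
and if \eq{m} and \eq{signal} hold, then for bootstrapping \emph{residuals},
\[
\P(\hat J^\cap\neq\J)\le A/n .
\]
\end{proposition}

This answers the question of~\cite{bach09}. The required sample size is $n\gtrsim s\log(np)$, in place of $n\gtrsim p^6$. For $p\ge n^2$, say, it is of the smallest order for which \hyp4 can hold at all.

Take again the smallest $\tmu$ and $m$. If $\rho$ is bounded, then $m$ is polynomial in $np$, and \eq{order} is of order $(\log(np)/n)^{1/2}$. For $p\ge n$, this is the order below which no method recovers the support in general~\cite{wainwright}. For arbitrary $\rho$, \eq{order} is of order $\rho\tmu$ as soon as $n\gtrsim s\rho^2\log(np)$. For smaller $n$ we need larger coefficients, up to order $s$ in the extreme case, because the bias of the Lasso may create a few large residuals that are then resampled.

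\section{Lower Bounds}
\label{sec:lower}

To compare all tunings at once, we draw one infinite sequence of index vectors. We write $\hat J^\cap(\mu,m)$ for the estimate computed from the first $m$ of them with parameter $\mu$ (see proof in Appendix~\ref{app:lower}):

\begin{proposition}\label{prop:lower}
There exist universal constants $A,\lambda_0>0$ with the following property. Let $s\ge A$, $p\ge n^3$, $n\ge As\log p$ and $\beta>0$. There exist $X$ and $\w$, with $\minf{\w}\ge\beta$, satisfying \hyp{1-4} with standard normal noise, $M=1$ and $\tl=\lambda_0$, such that:
\begin{itemize}
\item[(i)] For bootstrapping pairs,
\[
\P\big(\exists\mu>0,\ \exists m\le p^{s/A},\ \hat J^\cap(\mu,m)=\J\big)\le1/n .
\]
\item[(ii)] If moreover $n\le s^2(\log p)/A$, then for bootstrapping pairs,
\[
\P\big(\exists\mu>0,\ \exists m\ge1,\ \hat J^\cap(\mu,m)=\J\big)\le2/n .
\]
\item[(iii)] If $A\log(np)/n\le\mu^2\le1/(As^2)$ and $\log m\le sn\mu^2/A$, then for bootstrapping residuals, $\P(\hat J^\cap=\J)\le A/n$.
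\end{itemize}
\end{proposition}

By (ii), the sample size $s^2\log p$ in Proposition~\ref{prop:pairs} is optimal up to a constant, even if $\mu$ and $m$ are chosen by an oracle. For $\beta$ and $n/(s\log p)$ large enough, Proposition~\ref{prop:res} applies to the very same $X$ and $\w$, so the two bootstraps are strictly separated. By (i) and (iii), the worst-case order $sn\tmu^2$ of \eq{m} cannot be lowered. For pairs, no choice of $\mu$ avoids $p^{\Omega(s)}$ replications.

The design has two blocks. In the first, one irrelevant variable is slightly correlated with many relevant ones, and it takes $e^{cs\log p}$ replications to drop it. In the second, one direction in the span of the relevant variables is seen by only $n/s$ observations. After $e^{Cn/s}$ replications, some sample of pairs has missed all of them, and a relevant variable is lost. The second event comes first when $n\ll s^2\log p$.

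\section{Conclusion}

We have shown that the Bolasso needs no screening step in high dimensions, and we have determined its sample complexity over bounded designs with a restricted eigenvalue condition: $s\log p$ for residuals and $s^2\log p$ for pairs. The price of dispensing with the irrepresentable condition is paid in replications.

Several questions remain. We do not know the optimal condition on $\minf{\w}$ for residuals when $n\ll s\rho^2\log p$. Our lower bound on $m$ for residuals covers a range of values of $\mu$, and not the whole path. Finally, our upper bounds do not cover the smaller parameter $\tmu\asymp(np)^{-1/2}$ of~\cite{bach09}, which needs fewer replications when $n\gg p^6$.

\appendix

\section{Probability results}
\label{app:proba}

By rescaling, we take $M=\sigma=1$ in all proofs and drop the tildes. Note that $\lambda\le1$. The positive constants $C,c$ depend only on $\lambda$ and $\tau$, never on $A$, and may change from line to line. The constant $A$ is chosen last, large enough for all inequalities below. We set
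\[
L=\log(np),\qquad\delta=(L/n)^{1/2},\qquad q=X^\top\eps/n .
\]
In Propositions~\ref{prop:pairs} and~\ref{prop:res}, we have $\delta\le A^{-1/2}\mu$, $s\mu^2\le1/A$ and $\log m\ge A^2L/4$.

\subsection{Standard inequalities}

The following facts can be found in~\cite{blm}.

\emph{Bernstein's inequality.} If $Y_1,\dots,Y_n$ are independent, centered, bounded by $B$, and have average variance at most $V$, then their mean is at most $(2Vx/n)^{1/2}+Bx/n$ with probability at least $1-e^{-x}$.

\emph{Bousquet's inequality.} Let $Z$ be the supremum of the empirical means of $n$ i.i.d.\ variables over a separable class of centered functions, bounded by $B$ and with variances at most $V$. Then $Z\le2\E Z+(2Vx/n)^{1/2}+2Bx/n$ with probability at least $1-e^{-x}$.

\emph{Maximal inequality.} If $Y_1,\dots,Y_n\in\rb^D$ are independent and $\E\|Y_i\|_\infty^2\le B^2$, then
\begin{equation}\label{eq:max}
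\E\Big\|\frac1n\sum_{i=1}^n(Y_i-\E Y_i)\Big\|_\infty\le B\Big(\frac{8\log(2D)}n\Big)^{1/2}.
\end{equation}

\emph{Bonami's inequality.} If $S$ is a linear combination of independent uniform signs and $1<\kappa\le\kappa'$, then $\|S\|_{L^{\kappa'}}\le\big(\frac{\kappa'-1}{\kappa-1}\big)^{1/2}\|S\|_{L^\kappa}$.

\subsection{Probability of hitting a window}

The next lemma takes the place of Berry-Esseen inequalities. It combines the classical change of measure for large deviation lower bounds with a hybrid argument.

\begin{lemma}\label{lemma:window}
Let $g$ be a real function of $I=(I_1,\dots,I_n)$ and let $G$ be a set of index vectors. Let $\psi_1,\dots,\psi_n$ be functions on $\{1,\dots,n\}$ with $\av{\psi_i(k)}=0$ and $|\psi_i|\le\theta\le1$. Under $\P_\pm$, let the $I_i$ be independent with $\P_\pm(I_i=k)=(1\pm\psi_i(k))/n$. Assume that
\begin{itemize}
\item[(a)] $\P_+(g\ge\mu)\ge3/4$ and $\P_-(g\le-\mu)\ge3/4$;
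\item[(b)] $|g(I)-g(I')|<2\mu$ whenever $I,I'\in G$ differ in a single coordinate $i$ and $\psi_i(I_i)\psi_i(I_i')\neq0$.
\end{itemize}
Then $\P^\ast(|g|<\mu)+\P^\ast(G^c)\ge e^{-n\theta^2}/(2n+2)^2$.
\end{lemma}

\begin{proof}
Couple $I^+\sim\P_+$ and $I^-\sim\P_-$ by independent maximal couplings of their coordinates. If $I_i^+\neq I_i^-$, then $\psi_i(I_i^+)>0>\psi_i(I_i^-)$. For $t=0,\dots,n$, let $I^{(t)}$ consist of the first $t$ coordinates of $I^+$ and the last $n-t$ coordinates of $I^-$. Let $E=\{|g|<\mu\}\cup G^c$.

With probability at least $1/2$, we have $g(I^{(0)})\le-\mu$ and $g(I^{(n)})\ge\mu$. By (b), one of the $I^{(t)}$ then lies in $E$. Hence $\P(I^{(t)}\in E)\ge1/(2n+2)$ for some fixed $t$. The density of $I^{(t)}$ with respect to $\P^\ast$ has second moment $\prod_i(1+\av{\psi_i(k)^2})\le e^{n\theta^2}$. The Cauchy-Schwarz inequality gives $(2n+2)^{-2}\le e^{n\theta^2}\P^\ast(E)$.
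\end{proof}

\subsection{Uniform bounds on the noise}

In the worst of the $m$ replications, the correlations between the noise and the columns may be much larger than $\mu$. We thus need Lasso bounds whose confidence level is not tied to $\mu$, as in~\cite{blt}. We obtain them by Maurey's empirical method, used as in the transfer principle of~\cite{oliveira}.

\begin{lemma}\label{lemma:maurey}
Let $\ell\ge L$, $\nu=(\ell/n)^{1/2}$ and $\alpha,\alpha'\ge0$. Let $z$ be a random vector such that $\P(z^\top u>\alpha\nu\|u\|_Q+\alpha')\le e^{-4\ell}$ for each $u$ with $\|u\|_1\le1$. Then, with probability at least $1-e^{-2\ell}$,
\[
z^\top v\le\alpha\nu\|v\|_Q+(\alpha\delta+\alpha')\|v\|_1\qquad\text{for all }v\in\rb^p .
\]
\end{lemma}

\begin{proof}
Let $N=\lceil\ell/L\rceil$. There are at most $(2p)^N\le e^{2\ell}$ averages $u$ of $N$ vectors of the form $\pm e_l$. With probability at least $1-e^{-2\ell}$, all of them satisfy $z^\top u\le\alpha\nu\|u\|_Q+\alpha'$. Fix such a $z$, and $v$ with $\|v\|_1=1$. Let $U$ be the average of $N$ independent vectors, equal to $\sign(v_l)e_l$ with probability $|v_l|$. Then $\E U=v$, and $\E\|U\|_Q^2\le\|v\|_Q^2+1/N$ because $Q_{ll}\le1$. Thus $z^\top v\le\alpha\nu(\|v\|_Q+N^{-1/2})+\alpha'$, and $\nu N^{-1/2}\le\delta$.
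\end{proof}

\subsection{Concentration of the original sample}

Let $H(t)=\exp(t^2/16\tau^2)$ and $\gamma=\E|\eps_1|$. By H\"older's inequality, $1\le\gamma^{2/3}(\E\eps_1^4)^{1/3}$, so that $c\le\gamma\le1$.

\begin{lemma}\label{lemma:omega}
There is an event $\Omega$, of probability at least $1-C/n$, on which
\[
\|q\|_\infty+|\av{\eps_k}|\le C\delta,\qquad\av{H(\eps_k)^2}\le C,
\]
and, for $f=H$ and for $f=|\cdot|$,
\[
|\av{f(\eps_k)}-\E f(\eps_1)|+\|\av{f(\eps_k)x_kx_k^\top}-\E f(\eps_1)Q\|_\infty\le C\delta .
\]
In particular, $\av{\eps_k^2}\le C$ and $\|\eps\|_\infty\le CL^{1/2}$ on $\Omega$.
\end{lemma}

\begin{proof}
The first bound follows from \hyp2 and a union bound. The second follows from Chebyshev's inequality, since $\E H(\eps_1)^4\le\sqrt2$.

For the third, we use $e^{x-x^2/2}\le1+x+x^2/2$, as in~\cite{bt}. For independent centered $Y_k$, it gives $\E\exp\sum_k\big(\delta Y_k-\frac{\delta^2}2(Y_k^2+\E Y_k^2)\big)\le1$. Hence $\av{Y_k}\le\frac\delta2\av{Y_k^2+\E Y_k^2}+3\delta$ with probability at least $1-e^{-3L}$. We apply this to $Y_k=\pm(f(\eps_k)-\E f(\eps_1))$ and to its products with $x_{kl}x_{kl'}$, for all $l,l'$. In each case $\av{Y_k^2+\E Y_k^2}\le C$ by the second bound.
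\end{proof}

\section{Optimization lemmas}

In the next two lemmas, $(X',y')$ is any sample, original or bootstrapped, and $Q'=X'^\top X'/n$. If $Q'$ satisfies \hyp4 with constant $\lambda'$, then for \emph{all} $v$,
\begin{equation}\label{eq:re}
\|v\|_2\le\lambda'^{-1/2}\|v\|_{Q'}+\|v\|_1/(12s^{1/2}).
\end{equation}
The first lemma is a standard oracle inequality~\cite{brt,blt}.

\begin{lemma}\label{lemma:error}
Let $Q'$ satisfy \hyp4 with constant $\lambda'$. Let $w^\circ\in\rb^p$ and $z=X'^\top(y'-X'w^\circ)/n$, and let $w^\circ+v$ be a Lasso solution. Then $\|Q'v-z\|_\infty\le\mu$. If $z^\top v\le\alpha\|v\|_{Q'}+\frac\mu2\|v\|_1$, then for any set $S$ with $|S|\le2s$,
\[
\tfrac12\|v\|_{Q'}^2+\tfrac\mu4\|v\|_1\le2\mu\|w^\circ_{S^c}\|_1+\alpha^2+8\mu^2s/\lambda' .
\]
\end{lemma}

\begin{proof}
By optimality, $(z-Q'v)/\mu$ is a subgradient of the $\ell^1$-norm at $w^\circ+v$. This gives the first claim, and
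\[
\|v\|_{Q'}^2-z^\top v\le\mu(\|w^\circ\|_1-\|w^\circ+v\|_1)\le\mu(2\|w^\circ_{S^c}\|_1+2\|v_S\|_1-\|v\|_1).
\]
By \eq{re}, $2\|v_S\|_1\le(8s/\lambda')^{1/2}\|v\|_{Q'}+\|v\|_1/4$. It remains to use $(a+b)x\le x^2/2+a^2+b^2$.
\end{proof}

Following~\cite{bach09}, we study the selection of a variable $j$ through the Lasso \emph{constrained} by $w_j=0$. All solutions $\bar w$ of this problem have the same residuals, so the \emph{score} $g_j=X_j'^\top(y'-X'\bar w)/n$ is well defined.

\begin{lemma}\label{lemma:score}
Let $w$ be any unconstrained Lasso solution. If $w_j>0$ then $g_j\ge\mu$, if $w_j<0$ then $g_j\le-\mu$, and if $w_j=0$ then $|g_j|\le\mu$. For a fixed $X'$ with $\|X'\|_\infty\le1$, the map $y'\mapsto g_j$ is $n^{-1/2}$-Lipschitz for the $\ell^2$-norm.
\end{lemma}

\begin{proof}
By convexity and the optimality conditions for $\bar w$, the objective at $w$ is at least the objective at $\bar w$ plus $\mu|w_j|-g_jw_j$. Hence $g_jw_j\ge\mu|w_j|$, which gives the first two claims. If $w_j=0$, we may take $\bar w=w$, and the third claim is an optimality condition.

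If $y'$ changes by $\Delta y$ and the constrained residuals change by $\Delta r$, the monotonicity of the subdifferential gives $\Delta r^\top(\Delta y-\Delta r)\ge0$. Thus $\|\Delta r\|_2\le\|\Delta y\|_2$, and we conclude with $\|X_j'\|_2\le n^{1/2}$.
\end{proof}

\begin{lemma}\label{lemma:rho}
We have $1/2\le\rho\le s^{1/2}/\lambda$. Moreover, for all $v$ and $j$,
\begin{equation}\label{eq:coord}
|v_j|\le|(b^j)^\top Qv|+\rho\|v\|_1/s .
\end{equation}
\end{lemma}

\begin{proof}
\eq{coord} follows from \eq{rho}, and with $v=e_j$ it gives $1\le2\rho$. By \eq{re}, the function $\frac12\|b\|_Q^2-b_j+s^{-1/2}\|b\|_1$ is coercive. At a minimum $b$, we have $\|Qb-e_j\|_\infty\le s^{-1/2}$ and $\|b\|_Q^2+s^{-1/2}\|b\|_1=b_j\le\|b\|_2$. Thus \hyp4 applies to $b$ and yields $\|b\|_2\le1/\lambda$. Hence $\|b\|_Q^2\le1/\lambda$ and $\|b\|_1\le s^{1/2}/\lambda$.
\end{proof}

\section{Proofs for bootstrapping pairs}
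\label{app:pairs}

We work on $\Omega$, under the assumptions of Proposition~\ref{prop:pairs}. Let $Q^\ast=\frac1n\sum_ix_{I_i}x_{I_i}^\top$, $q^\ast=\frac1n\sum_ix_{I_i}\eps_{I_i}$, $\ell=\log m$ and $\nu=(\ell/n)^{1/2}$. We have $s\mu\le A^{-1/2}$, $\nu^2\le\mu/A$ and $\rho\mu\le\nu$.

\subsection{Keeping the relevant variables}

\begin{lemma}\label{lemma:pairs1}
There is a set $G$ with $\P^\ast(G^c)\le Cm^{-2}$ on which
\[
\|\hw^\ast-\w\|_\infty\le C\big(\nu+\rho\nu^2/(s\mu)\big),
\]
and on which, for every $j\notin\J$, all solutions $\bar w$ of the bootstrapped Lasso constrained by $w_j=0$ satisfy $\|\bar w-\w\|_1\le1$.
\end{lemma}

\begin{proof}
We define $G$ by three events. First, let $\|u\|_1\le1$ and $Y=\eps_{I_1}x_{I_1}^\top u$. By Lemma~\ref{lemma:omega},
\[
\E^\ast Y^2e^{|Y|}\le C\av{H(\eps_k)(x_k^\top u)^2}\le V,\qquad\text{with }V=C(\|u\|_Q^2+\delta).
\]
So $\E^\ast e^{tY}\le\exp(tq^\top u+t^2V)$ for $t\in[0,1]$. By Chernoff's bound, $(q^\ast-q)^\top u\le C(\nu V^{1/2}+\nu^2)$ with probability at least $1-e^{-4\ell}$. Since $\|q\|_\infty\le C\delta$ and $\nu\delta^{1/2}\le\nu^2+\delta$, Lemma~\ref{lemma:maurey} gives, with probability at least $1-m^{-2}$,
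\begin{equation}\label{eq:p1}
|v^\top q^\ast|\le C\nu\|v\|_Q+C(\delta+\nu^2)\|v\|_1\qquad\text{for all }v .
\end{equation}

Second, let $Z$ be the supremum of $v^\top(Q-Q^\ast)v$ over $\|v\|_Q\le1$ and $\mu\|v\|_1^2\le1$. By \eq{max}, $\E^\ast Z\le\E^\ast\|Q-Q^\ast\|_\infty/\mu\le C\delta/\mu$. For such $v$, the variable $(x_{I_1}^\top v)^2$ lies in $[0,1/\mu]$ and has variance at most $1/\mu$. As $\nu^2/\mu\le1/A$, Bousquet's inequality gives $Z\le1/2$ with probability at least $1-m^{-2}$. In that case,
\begin{equation}\label{eq:p2}
\mu\|v\|_1^2\le\|v\|_Q^2\quad\Longrightarrow\quad\|v\|_{Q^\ast}^2\ge\|v\|_Q^2/2 .
\end{equation}

Third, each entry of $Q^\ast b^j$ is an average of variables bounded by $\rho$, with second moment at most $1/\lambda$. By Bernstein's inequality and a union bound, with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:p3}
\max_j\|(Q^\ast-Q)b^j\|_\infty\le C(\nu+\rho\nu^2)\le C\nu .
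\end{equation}

Suppose that the three events hold. Since $144s\mu\le\lambda$, \eq{p2} shows that $Q^\ast$ satisfies \hyp4 with constant $\lambda/2$. It also gives $\|v\|_Q\le\sqrt2\|v\|_{Q^\ast}+\mu^{1/2}\|v\|_1$ for all $v$. Then \eq{p1} yields $|v^\top q^\ast|\le C\nu\|v\|_{Q^\ast}+\frac\mu2\|v\|_1$. By Lemma~\ref{lemma:error} with $w^\circ=\w$ and $S=\J$, the vector $v=\hw^\ast-\w$ satisfies
\[
\|v\|_1\le C(\mu s+\nu^2/\mu)\le1 .
\]
The same argument applies after deleting a column $j\notin\J$, which proves the second claim. Finally, \eq{coord} and $\|Q^\ast v-q^\ast\|_\infty\le\mu$ give, for all $j$,
\[
|v_j|\le|(b^j)^\top q^\ast|+\rho\mu+\|(Q^\ast-Q)b^j\|_\infty\|v\|_1+\rho\|v\|_1/s .
\]
The first three terms are at most $C\nu$, by \eq{p1} and \eq{p3}. The last one is at most $C(\rho\mu+\rho\nu^2/(s\mu))$.
\end{proof}

\subsection{Dropping an irrelevant variable}

\begin{lemma}\label{lemma:pairs2}
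For $j\notin\J$, we have $\P^\ast(j\notin\hat J^\ast)\ge\exp(-C\rho^2n\mu^2)-Cm^{-2}$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lemma:window} to the score $g_j$ of the replication, with the set $G$ above and
\[
\psi_i(k)=\tfrac\theta2\big(x_{kj}\sign(\eps_k)-\av{x_{kj}\sign(\eps_k)}\big),\qquad\theta=C_1\rho\mu .
\]
The constant $C_1$ is chosen below, before $A$. We have $\theta^2\le C_1^2s\mu^2/\lambda^2\le\mu/4$, and $\theta\le1/2$.

\emph{Condition (a).} In this step the constants $C$ do not depend on $C_1$. Let $t=\theta\gamma/2$ and $Q_\pm=\E_\pm Q^\ast$. By Lemma~\ref{lemma:omega} with $f=|\cdot|$, we have $\|\E_\pm q^\ast\mp tQe_j\|_\infty\le C\delta$. Moreover,
\[
Q_\pm\succcurlyeq Q/2,\qquad\|Q_\pm-Q\|_\infty\le\theta,\qquad\|(Q_\pm-Q)b^j\|_\infty\le\theta\av{|x_k^\top b^j|}\le\theta\lambda^{-1/2}.
\]
By \eq{max} and Markov's inequality, with $\P_\pm$-probability at least $3/4$,
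\[
\|q^\ast-\E_\pm q^\ast\|_\infty+\|Q^\ast-Q_\pm\|_\infty\le C\delta .
\]
On this event, $Q^\ast$ satisfies \hyp4 with constant $\lambda/2-Cs\delta\ge\lambda/4$. We use Lemma~\ref{lemma:error} with $w^\circ=\w\pm te_j$ and $S=\J\cup\{j\}$. Here $z=q^\ast\mp tQ^\ast e_j$, so $\|z\|_\infty\le C\delta+\theta^2\le\mu/2$. Thus $v=\hw^\ast-w^\circ$ satisfies $\|v\|_1\le C\mu s$ and $\|Q^\ast v\|_\infty\le2\mu$. By \eq{coord},
\[
|v_j|\le2\rho\mu+C(\rho\delta+\theta)\mu s+C\rho\mu\le C\rho\mu+CA^{-1/2}\theta .
\]
For $C_1$ and then $A$ large enough, this is less than $t$. Hence $\pm\hw_j^\ast>0$, and $\pm g_j\ge\mu$ by Lemma~\ref{lemma:score}.

\emph{Condition (b).} Consider two samples in $G$ that differ in one draw, equal to $k$ in the first and to $k'$ in the second. Let $\bar w,\bar w'$ be constrained solutions, $\Delta=\bar w'-\bar w$, $r=y_k-x_k^\top\bar w$ and $r'=y_{k'}-x_{k'}^\top\bar w'$. By Lemma~\ref{lemma:pairs1}, $\|\Delta\|_1\le2$ and $|r|,|r'|\le\|\eps\|_\infty+1\le CL^{1/2}$. Let $Q_0$ be the contribution of the $n-1$ common draws to $Q^\ast$. The normalized correlations between the columns and the residuals change by the vector
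\[
D=-Q_0\Delta+(r'x_{k'}-rx_k)/n .
\]
Since $\Delta_j=0$, the monotonicity of the subdifferential gives $D^\top\Delta\ge0$. Therefore $\|\Delta\|_{Q_0}^2\le CL^{1/2}/n$, and the score changes by
\[
|D_j|\le\|\Delta\|_{Q_0}+CL^{1/2}/n\le C\delta<2\mu .
\]

By Lemma~\ref{lemma:score}, $|g_j|<\mu$ implies $j\notin\hat J^\ast$. The factor $(2n+2)^{-2}$ of Lemma~\ref{lemma:window} is absorbed in the exponential, because $\rho^2n\mu^2\ge L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}

By Lemma~\ref{lemma:pairs1} and \eq{signal}, $\P^\ast(\J\not\subset\hat J^\ast)\le Cm^{-2}$. By Lemma~\ref{lemma:pairs2} and \eq{m}, $\P^\ast(j\notin\hat J^\ast)\ge m^{-1/2}$ for all $j\notin\J$. Since $m\ge(np)^4$, \eq{union} gives
\[
\P(\hat J^\cap\neq\J)\le\P(\Omega^c)+C/m+pe^{-\sqrt m}\le C/n .
\]

\section{Proofs for bootstrapping residuals}
\label{app:res}

We work on $\Omega$ and assume $A\delta^2\le\mu^2\le1/(As)$. Let $d=X(\hw-\w)$, so that $\he_k=(\eps_k-\av{\eps_k})-(d_k-\av{d_k})$. Lemma~\ref{lemma:error} with $w^\circ=\w$, together with \eq{coord}, gives
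\begin{equation}\label{eq:first}
\|d\|_\infty\le\|\hw-\w\|_1\le C\mu s,\qquad\av{d_k^2}\le C\mu^2s,\qquad\|\hw-\w\|_\infty\le C\rho\mu .
\end{equation}
Note that $\mu s$ may now be large.

\subsection{Keeping the relevant variables}

\begin{lemma}\label{lemma:res1}
Let $\ell\ge L$ and $\nu=(\ell/n)^{1/2}$. With $\P^\ast$-probability at least $1-Ce^{-2\ell}$,
\begin{align*}
\|\hw^\ast-\w\|_1&\le C\big(\mu s+\mu s^2\nu^2+\nu^2/\mu\big),\\
\|\hw^\ast-\w\|_\infty&\le C\big(\rho\mu+\nu+\rho\nu^2(s\mu+1/(s\mu))\big).
\end{align*}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lemma:error} with $w^\circ=\hw$ and $S=\J$. Then $z=z^1-z^2$, with
\[
z^1=\frac1n\sum_ix_i(\eps_{I_i}-\av{\eps_k}),\qquad z^2=\frac1n\sum_ix_i(d_{I_i}-\av{d_k}).
\]
Since $\av{H(\eps_k)}\le C$, the variable $\eps_{I_1}-\av{\eps_k}$ is subgaussian under $\P^\ast$, with constant $C$. By Lemma~\ref{lemma:maurey}, and by Bernstein's inequality with \eq{first}, the following bounds hold together with probability at least $1-Ce^{-2\ell}$:
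\begin{align*}
|v^\top z^1|&\le C\nu\|v\|_Q+C\delta\|v\|_1\quad\text{for all }v,\\
\frac1n\sum_i(d_{I_i}-\av{d_k})^2&\le C(\mu^2s+\mu^2s^2\nu^2),\\
\max_j|(b^j)^\top z^2|&\le C(\nu+\rho\mu s\nu^2).
\end{align*}
In the last bound, the summands are at most $C\rho\mu s$ in magnitude and have average variance at most $\av{d_k^2}/\lambda\le C$.

By the first two bounds and the Cauchy-Schwarz inequality, Lemma~\ref{lemma:error} applies with $\alpha^2=C(\nu^2+\mu^2s+\mu^2s^2\nu^2)$. As $\|\hw_{\J^c}\|_1\le C\mu s$, it gives the $\ell^1$ bound for $v=\hw^\ast-\hw$. By \eq{coord}, $|v_j|\le|(b^j)^\top z|+\rho\mu+\rho\|v\|_1/s$, which gives the $\ell^\infty$ bound for $v$. It remains to add the bounds on $\hw-\w$ from \eq{first}.
\end{proof}

\subsection{Dropping an irrelevant variable}

\begin{lemma}\label{lemma:res2}
For $j\notin\J$, we have $\P^\ast(j\notin\hat J^\ast)\ge\exp(-C\rho^2n\mu^2)$.
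\end{lemma}

\begin{proof}
We tilt only among the indices in $T=\{k:|d_k|\le1\}$, which keeps the increments of the score small. Let $\varphi_k=\frac12(\sign(\eps_k)-\varsigma)1_{k\in T}$, where $\varsigma$ is the mean of $\sign(\eps_k)$ over $T$. Then $|\varphi_k|\le1$ and $\av{\varphi_k}=0$. Since $1_{k\notin T}\le|d_k|$, the number $\hat\gamma=\av{\varphi_k\he_k}=\av{\varphi_k(\eps_k-d_k)}$ satisfies
\begin{align*}
\hat\gamma&\ge\tfrac12\av{|\eps_k|}-\tfrac12|\av{\eps_k}|-\av{|\eps_kd_k|}-\av{|d_k|}\\
&\ge\gamma/2-C\delta-C\mu s^{1/2}\ \ge\ \gamma/4 .
\end{align*}
We apply Lemma~\ref{lemma:window} to $g_j$, with $G$ the set of all index vectors, $\psi_i(k)=\theta x_{ij}\varphi_k$ and $\theta=C_1\rho\mu$. As before, $C_1$ is chosen before $A$, so that $\theta\le C_1\mu s^{1/2}/\lambda\le1$.

\emph{Condition (a).} We have $\E_\pm\he_{I_i}=\pm\theta\hat\gamma x_{ij}$ and $\E_\pm\he_{I_i}^2\le2\av{\he_k^2}\le C$. Under $\P_\pm$, the bootstrapped response is therefore $Xw^\circ$ plus independent centered noise, with $w^\circ=\hw\pm\theta\hat\gamma e_j$. By \eq{max}, the vector $z$ of Lemma~\ref{lemma:error} satisfies $\|z\|_\infty\le C\delta\le\mu/2$ with probability at least $3/4$. That lemma, with $S=\J\cup\{j\}$, then gives $\|\hw^\ast-w^\circ\|_1\le C\mu s$. By \eq{coord} and \eq{first},
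\[
|\hw_j^\ast\mp\theta\hat\gamma|\le|\hw_j^\ast-w_j^\circ|+|\hw_j|\le C\rho\mu ,
\]
with $C$ independent of $C_1$. For $C_1$ large, we get $\pm\hw_j^\ast>0$, and thus $\pm g_j\ge\mu$.

\emph{Condition (b).} For $k,k'\in T$, we have $|\he_k-\he_{k'}|\le2\|\eps\|_\infty+2\le CL^{1/2}$. By Lemma~\ref{lemma:score}, the score changes by at most $C\delta<2\mu$.

We conclude as in Lemma~\ref{lemma:pairs2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:res}}

Apply Lemma~\ref{lemma:res1} with $\ell=\log m$. Then $\rho\mu\le\nu$ by \eq{m}, and \eq{signal} gives $\P^\ast(\J\not\subset\hat J^\ast)\le Cm^{-2}$. Lemma~\ref{lemma:res2} gives $\P^\ast(j\notin\hat J^\ast)\ge m^{-1/2}$ for all $j\notin\J$. The result follows from \eq{union}, as for pairs.

\section{Proofs of lower bounds}
\label{app:lower}

We prove Proposition~\ref{prop:lower} by drawing the design at random and fixing a good realization. All constants are now universal.

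\subsection{Construction}

Let $s_0$ be the largest odd integer not exceeding $s/2$, so that $s_0\ge s/3$. We split the columns into two sets $J_1,J_2$ of size $s_0$, one index $j_0$, and a set $K$ of at least $p/2$ other indices. We split the rows into a set $R_1$ of size $\lceil n/2\rceil$ and its complement $R_2$, and we fix $F\subset R_2$ of size $\lceil n/s\rceil$.

Let $h_{il},\zeta_i,a_i$ be independent uniform signs. Let $\bar h_i$ be the mean of $h_{il}$ over $l\in J_1$ if $i\in R_1$, and over $l\in J_2$ if $i\in R_2$. For $i\in R_1$, set
\[
x_{il}=\frac{h_{il}-\bar h_i+s_0^{-1/2}\zeta_i}3\ \ (l\in J_1),\qquad x_{ij_0}=\frac{\zeta_i+a_i}2,\qquad x_{il}=h_{il}\ \ (l\in K).
\]
For $l\in J_2$, set $x_{il}=1$ if $i\in F$, and $x_{il}=(h_{il}-\bar h_i)/2$ if $i\in R_2\setminus F$. All other entries are zero. Thus $\|X\|_\infty\le1$, the design is block diagonal, and every Lasso problem splits over the two blocks. With $a$ set to zero on $R_2$,
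\begin{equation}\label{eq:identity}
a=2X_{j_0}-3s_0^{-1/2}\sum_{l\in J_1}X_l ,
\end{equation}
and $a$ is independent of all columns except $X_{j_0}$.

Let $\mu_0=s\beta+2n^{1/2}$. We take $\J=J_1\cup J_2$, with $\w$ equal to $\beta$ on $J_2$ and to $\beta'=C_2s\mu_0$ on $J_1$, where $C_2$ is a large constant.

\paragraph{Restricted eigenvalues}
We use the following result~\cite{lmpv}. If $B$ has $N$ independent isotropic rows with bounded subgaussian constants, and $\mathcal T$ is a subset of the unit ball, then with probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal T}\big|\|Bv\|_2-N^{1/2}\|v\|_2\big|\le C\Big(\E\sup_{v\in\mathcal T}|\xi^\top v|+t\Big),
\]
where $\xi$ is a standard normal vector.

The rows of the first block are linear images of independent signs. Their covariance $\Sigma$ has eigenvalues $1/9$, $1$, and those of $\big(\begin{smallmatrix}1/9&1/6\\1/6&1/2\end{smallmatrix}\big)$, all of which lie in $[1/22,1]$. We apply the result to the whitened rows, with $\mathcal T=\Sigma^{1/2}\{v:\|v\|_2=1,\ \|v\|_1\le17s^{1/2}\}$. The expectation is at most $C(s\log p)^{1/2}$. So, for each fixed $R\subset R_1$ with $|R|\ge n/8$, with probability at least $1-2e^{-cn}$, all $v$ supported on the first block satisfy
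\begin{equation}\label{eq:blockre}
\|v\|_1\le17s^{1/2}\|v\|_2\quad\Longrightarrow\quad\frac1n\sum_{i\in R}(x_i^\top v)^2\ge c\|v\|_2^2 .
\end{equation}

Let $\Pi$ be the projection on the constant vectors of $\rb^{J_2}$. The rows in $F$ contribute at least $\Pi/3$ to $Q_{J_2,J_2}$. By the same result, applied in the range of ${\rm I}-\Pi$, the other rows contribute at least $c({\rm I}-\Pi)$ with probability at least $1-2e^{-cn}$. For any $v$, one of the two blocks carries at least half of $\|v\|_2^2$, and $12\sqrt2\le17$. Hence \hyp4 holds with a universal $\lambda_0$, with probability at least $1-4e^{-cn}$.

Finally, by Hoeffding's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:orth}
\max_{l\neq j_0}|a^\top X_l|/n\le C\delta .
\end{equation}

\subsection{The dual polytope}

The columns in $K$ serve to confine the dual solutions of the Lasso, however small $\mu$ is. Let $\mathcal D=\{u\in\rb^{R_1}:|X_l^\top u|\le1\text{ for all }l\in K\}$. The next lemma is a variant of known results on random polytopes~\cite{lprt}.

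\begin{lemma}\label{lemma:polytope}
With probability at least $1-e^{-n}$ over the columns in $K$, every $u\in\mathcal D$ satisfies $\|u\|_2\le2$ and $\P_a(|a^\top u|\ge s_0^{1/2})\le e^{-cs\log p}$, where $\P_a$ is the probability over $a$ alone.
\end{lemma}

\begin{proof}
By Sauer's lemma, half-spaces cut at most $2^{n^2}$ distinct subsets of $\{-1,1\}^{R_1}$. Except with probability $2^{n^2}\exp(-p^{3/4}/2)\le e^{-n}$, each such subset of uniform measure larger than $p^{-1/4}$ contains a column of $K$. Then, for every $u\in\mathcal D$, the sum $S=a^\top u$ satisfies $\P_a(|S|>1)\le2p^{-1/4}$.

Let $\kappa=(\log p)/8\ge2$ and $u\neq0$. By the Paley-Zygmund and Bonami inequalities,
\[
\P_a\big(|S|>\tfrac12\|S\|_{L^\kappa}\big)\ge(1-2^{-\kappa})^2\Big(\frac{\|S\|_{L^\kappa}}{\|S\|_{L^{2\kappa}}}\Big)^{2\kappa}\ge\frac{3^{-\kappa}}2>2p^{-1/4}.
\]
Hence $\|u\|_2\le\|S\|_{L^\kappa}\le2$. Let $\kappa'=\kappa s_0/(8e^2)\ge\kappa$. Bonami's inequality gives $\|S\|_{L^{\kappa'}}\le2(2\kappa'/\kappa)^{1/2}=s_0^{1/2}/e$. By Markov's inequality, $\P_a(|S|\ge s_0^{1/2})\le e^{-\kappa'}$.
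\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}(i)}

Assume the event of Lemma~\ref{lemma:polytope}, and that $\|\eps\|_2\le2n^{1/2}$, which fails with probability at most $e^{-n/2}$. Neither event involves $a$. On $R_2$ we have $|y_i|\le\mu_0$. So for $\mu>\mu_0$, no replication selects any variable of $J_2$. We now show that a given replication is very likely to select $j_0$ for all $\mu\le\mu_0$.

Let $W_i$ be the number of times row $i$ is drawn. Let $\bar w(\mu)$ solve the bootstrapped Lasso on the first block, constrained by $w_{j_0}=0$, and set
\[
u_i(\mu)=W_i\,\frac{y_i-x_i^\top\bar w(\mu)}{n\mu},\qquad i\in R_1 .
\]
By optimality, $u(\mu)\in\mathcal D$. The score of $j_0$ is $\mu X_{j_0}^\top u(\mu)$. Since $\w_{j_0}=0$, the whole path $u(\cdot)$ does not depend on $a$.

\emph{Signs on $J_1$.} By the bounded differences inequality, at least $n/8$ distinct rows of $R_1$ are drawn, except with probability $e^{-cn}$. By \eq{blockre}, the first block of the resampled design then satisfies \hyp4 with a universal constant, except with probability $2e^{-cn}$.

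Since $\mathcal D$ lies in the ball of radius $2$, duality gives a vector $\omega$ supported on $K$, with $X\omega=\eps$ on $R_1$ and $\|\omega\|_1\le2\|\eps\|_2\le2\mu_0$. We apply Lemma~\ref{lemma:error} to the first block without $j_0$, with $w^\circ=\w+\omega$, $z=0$ and $S=J_1$. It gives $\|\bar w(\mu)-w^\circ\|_1\le Cs\mu_0<\beta'$ for all $\mu\le\mu_0$. Thus $\bar w(\mu)$ is positive on $J_1$, and $X_l^\top u(\mu)=1$ for $l\in J_1$. By \eq{identity},
\begin{equation}\label{eq:score}
X_{j_0}^\top u(\mu)=\tfrac32s_0^{1/2}+\tfrac12a^\top u(\mu).
\end{equation}

\emph{Covering the path.} Let $(u,u')_W=\sum_{i:W_i>0}u_iu_i'/W_i$, with associated norm $|\cdot|_W$. Let $\mu'<\mu$, $u=u(\mu)$ and $u'=u(\mu')$. The monotonicity of the subdifferential gives $(u'-u,\mu u-\mu'u')_W\ge0$, that is,
\[
(\mu-\mu')\,(u'-u,u)_W\ge\mu'|u'-u|_W^2\ge0 .
\]
Hence $|u'-u|_W^2\le|u'|_W^2-|u|_W^2$. Since $\sum_iW_i\le n$, we obtain
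\[
\|u'-u\|_1^2\le n\big(|u'|_W^2-|u|_W^2\big).
\]
Along the path, $|u|_W^2\le\|u\|_2^2\le4$. Cut $[0,4]$ into $4n$ intervals of length $1/n$, and choose one point of the path for each interval visited by $|u|_W^2$. These points do not depend on $a$, and every $u(\mu)$ is within $\ell^1$-distance $1$ of one of them. By Lemma~\ref{lemma:polytope}, except with probability $4ne^{-cs\log p}$, we have $|a^\top u(\mu)|\le s_0^{1/2}+1$ for all $\mu$. Then \eq{score} exceeds $1$, and by Lemma~\ref{lemma:score}, $j_0$ is selected for all $\mu\le\mu_0$.

\emph{Fixing the design.} Since $s\log p\le n\le p$ and $s$ is large, the exceptional probabilities for one replication sum to at most $p^{-2c_0s}$, for a universal $c_0>0$. Let $m_0=\lfloor p^{c_0s}\rfloor$. By a union bound over the first $m_0$ replications, the event
\[
\{\exists\mu>0,\ \exists m\le m_0,\ \hat J^\cap(\mu,m)=\J\}
\]
has probability at most $e^{-n}+e^{-n/2}+p^{-c_0s}\le n^{-2}$, jointly over the design, the noise and the indices. By Markov's inequality, its probability given the design is at most $1/n$, except for a set of designs of probability at most $1/n$. We fix a design outside this set that also satisfies \hyp4 and \eq{orth}. This proves (i).

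\subsection{Proof of Proposition~\ref{prop:lower}(ii)}

Suppose that a replication draws no row of $F$. Its columns indexed by $J_2$ then sum to zero. If a Lasso solution, for any $\mu>0$, were non-zero on all of $J_2$, adding the optimality conditions would show that its $s_0$ signs sum to zero. This is impossible because $s_0$ is odd. Such a replication therefore loses a relevant variable for every $\mu$.

Each replication misses $F$ with probability $(1-|F|/n)^n\ge e^{-4n/s}$. This is at least $p^{-c_0s/2}$ when $n\le s^2(\log p)/A$. So one of the first $m_0$ replications misses $F$, except with probability $\exp(-m_0p^{-c_0s/2})\le1/n$. This rules out all $m\ge m_0$, and the previous section rules out all $m\le m_0$.

\subsection{Proof of Proposition~\ref{prop:lower}(iii)}

With probability at least $1-C/n$, the event $\Omega$ holds and $|a^\top\eps|/n\le C\delta$. We use \eq{first}, and Lemma~\ref{lemma:res1} with $\ell=sn\mu^2$. Since $s\mu\le A^{-1/2}$, both $\hw$ and $\hw^\ast$ are within $\ell^1$-distance $C\mu s\le1$ of $\w$, except with $\P^\ast$-probability $Ce^{-2sn\mu^2}$. Both are then positive on $J_1$.

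By \eq{identity} and optimality, the residual vector $r$ of each of the two fits satisfies $a^\top r/n\le\mu(2-3s_0^{1/2})\le-\mu s_0^{1/2}$. Adding the two inequalities gives
\[
\frac1n\sum_ia_i\he_{I_i}\le-2\mu s_0^{1/2}-\frac{a^\top\eps}n+\frac{a^\top X(\hw^\ast-\w)}n .
\]
If $\hw^\ast_{j_0}=0$, the last term is at most $C\delta$ by \eq{orth}, so the left-hand side is at most $-\mu s_0^{1/2}$. Now $\|d\|_\infty\le1$ and $\av{H(\eps_k)}\le C$, so the $\he_{I_i}$ are centered and subgaussian with constant $C$. Therefore $\P^\ast(j_0\notin\hat J^\ast)\le Ce^{-csn\mu^2}$. A union bound over $m\le e^{sn\mu^2/A}$ replications gives $\P^\ast(j_0\notin\hat J^\cap)\le1/n$, which proves (iii).

\end{document}
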